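\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bI}{\boldsymbol{I}}

\title{An Elementary Convergence Proof for\\ Deep Multiple Optimal Stopping}
\author{Claude}
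\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laurière and Talbi bound the error of two neural network algorithms for multiple optimal stopping by the sum of a sampling term and an approximation term. Their proof rests on a rate theorem from nonparametric regression. We prove the same bound, under the same hypotheses, from Chebyshev's inequality and Pythagoras' theorem. This is possible because a stopped particle does not move, so that their density assumption confines the training measure to a finite set. The argument applies to every hypothesis class, gives the sharp sampling rate, and also controls the learned strategy. We show that finiteness cannot be dispensed with for unconstrained networks, and we add a self-contained estimate for Euler schemes with truncated networks.
\end{abstract}

\section{Introduction}

\noindent\textbf{Multiple Optimal Stopping.}
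In a multiple stopping problem, each of $N$ interacting particles receives its own stopping time, and the reward depends on where all of them stop. Kobylanski, Quenez and Rouy-Mironescu \cite{KQR} reduced problems with several stopping times to nested single stopping problems. Laurière and Talbi \cite{LT} proposed two backward algorithms that learn the continuation value by least squares over neural networks. Their main result \cite[Theorem 3.3]{LT} bounds the error on the value function by a vanishing sampling term plus the error of best approximation of the true continuation values. They deduce the same bound for the learned strategy \cite[Theorem 3.4]{LT}.

\smallskip
\noindent\textbf{Convergence of Regression Methods.}
Such bounds are usually obtained from statistical learning theory. See Egloff \cite{Egloff}, Kohler, Krzy\.zak and Todorovic \cite{KKT} and Zanger \cite{Zanger} for single stopping, and Munos and Szepesvári \cite{MS} and Huré, Pham, Bachouch and Langrené \cite{HPBL} for control. The proof in \cite{LT}, the only one we know for their theorem, follows this route. At each date it invokes Kohler's rate of convergence for neural network regression \cite[Corollary 1]{Kohler}, with a random regression function, and then propagates the error by a change of measure.

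\smallskip
\noindent\textbf{The Role of Stopped Particles.}
The hypothesis of \cite{LT} is that each transition has a bounded density with respect to the training measure $\mu$. When all particles are stopped, the transition is a Dirac mass, and this forces $\mu$ to have finite support. Least squares then amounts to fitting finitely many sample means. We have not seen this consequence of the hypothesis noted before. The tools we combine with it are classical: the link between least squares and empirical transition averages (see Chen and Jiang \cite[Section 2.3]{CJ}), error propagation in the maximum norm (Bertsekas and Tsitsiklis \cite{BT}), and the loss bound for greedy strategies (Singh and Yee \cite{SY}).

\smallskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item \textbf{Elementary Proof:} We prove Theorems 3.3 and 3.4 of \cite{LT} for both algorithms (Theorems~\ref{thm:value} and~\ref{thm:strategy}). The proof needs no regression theorem, covering number or exponential inequality, and no property of the networks.
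\item \textbf{Sharpness:} The sampling term can be any $\delta_M$ with $\sqrt M\delta_M\to\infty$, and this is best possible (Remark~\ref{rem:rate}). For the networks of \cite{LT}, the conclusion can fail as soon as $\mu$ has infinite support (Remark~\ref{rem:finite}).
\item \textbf{Continuous Training Measures:} The density hypothesis excludes Gaussian Euler schemes. We obtain both bounds under a weaker hypothesis that admits such schemes, at the price of bounded rewards and constrained networks (Proposition~\ref{prop:diffuse}).
\end{itemize}

Section~\ref{sec:setting} recalls the two stopping problems, and Section~\ref{sec:main} contains the algorithms and the new proof. Section~\ref{sec:diffusion} and Appendix~\ref{sec:appendix} treat continuous training measures and are not used for the main theorems.

\smallskip
\noindent\textbf{Notation.}
We set $[n]:=\{0,\dots,n\}$. Products and inequalities between vectors are coordinatewise, and $z=(\bx,\bi)$ denotes a point of $\R^N\times\{0,1\}^N$. All functions are Borel. As in \cite{LT}, $Y_M=\OP(r_M)$ means that $\Prob(|Y_M|\le Cr_M)\to1$ for some constant $C$.

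\section{The general discrete-time setting}\label{sec:setting}

Fix a horizon $p\ge1$, a filtration $(\cF_n)_{n\in[p]}$ and adapted noises $\epsilon_1,\dots,\epsilon_p$ of common law $\mu_\epsilon$, with $\epsilon_{n+1}$ independent of $\cF_n$. The vector $\bI_n\in\{0,1\}^N$ records which particles are still running, and the positions evolve by
\[
\bX_{n+1}=\bX_n+F_n(\bX_n,\epsilon_{n+1})\bI_{n+1}.
\]
We write
\[
T_n(z,e):=\big(\bx+F_n(\bx,e)\bi,\ \bi\big),\qquad P_nf(z):=\E\big[f(T_n(z,\epsilon_{n+1}))\big].
\]
A Borel set $S\subset\R^N$ is \emph{stable} if $\bx+F_n(\bx,\epsilon_{n+1})\bi\in S$ almost surely, for all $\bx\in S$, $n$ and $\bi$.

\subsection{The original problem}

Start from $(\bX_0,\bI_0)=z$. Stopping times $\tau^1,\dots,\tau^N$ with values in $[p]$ act through $I_n^k=i^k\mathbf 1_{n\le\tau^k}$. Choosing them is the same as choosing a \emph{strategy}, that is, a process $\bI$ such that $\bI_{n+1}$ is $\cF_n$-measurable and belongs to $A(\bI_n)$, where
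\[
A(\bi):=\{\bj\in\{0,1\}^N:\bj\le\bi\}.
\]
The aim is to maximize
\[
J^{\bI}(z):=\E\Big[\sum_{n=0}^{p-1}c_n(\bX_n,\bI_n,\bI_{n+1})+g(\bX_p)\Big].
\]
The associated dynamic programming recursion is
\begin{equation}\label{eq:dpp}
V_p(\bx,\bi)=g(\bx),\qquad U_n=P_nV_{n+1},\qquad V_n(\bx,\bi)=\max_{\bj\in A(\bi)}\big[c_n(\bx,\bi,\bj)+U_n(\bx,\bj)\big].
\end{equation}
We include the standard verification argument.

\begin{proposition}\label{prop:dpp}
Suppose that $c$ and $g$ are bounded on a stable set $S$. For every strategy started from $z\in S\times\{0,1\}^N$,
\begin{equation}\label{eq:gap}
V_0(z)-J^{\bI}(z)=\sum_{n=0}^{p-1}\E\big[V_n(\bX_n,\bI_n)-c_n(\bX_n,\bI_n,\bI_{n+1})-U_n(\bX_n,\bI_{n+1})\big].
\end{equation}
In particular, $V_0(z)=\max_{\bI}J^{\bI}(z)$.
\end{proposition}

\begin{proof}
The pair $(\bX_n,\bI_{n+1})$ is independent of $\epsilon_{n+1}$, so $\E[U_n(\bX_n,\bI_{n+1})]=\E[V_{n+1}(\bX_{n+1},\bI_{n+1})]$ and the sum telescopes. Its terms are nonnegative, and they vanish if $\bI_{n+1}$ always attains the maximum in \eqref{eq:dpp}.
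\end{proof}

Started at date $n$, the same argument identifies $V_n$ with the value function at that date.

\subsection{The alternative problem}

In the second problem of \cite{LT}, no two particles may stop at the same date before $p$. This only replaces $A(\bi)$ by
\[
\tilde A(\bi):=\{\bj\in A(\bi):|\bi-\bj|_1\le1\}.
\]
No proof in this paper uses the form of $A(\bi)$. We therefore treat both problems at once, and $V_n$, $U_n$ always refer to the problem being solved. For the alternative problem, our $V_0$ is the $\tilde V_0$ of \cite{LT}.

\section{Main results}\label{sec:main}

\subsection{The original algorithm}

Let $\mu$ and $\mu_I$ be probability measures on $\R^N$ and $\{0,1\}^N$, and put $\nu:=\mu\otimes\mu_I$. The error will be measured at every $\bi$, so every $\bi$ has to be sampled: $q:=\min_{\bi}\mu_I(\{\bi\})>0$. This requirement is implicit in \cite{LT}. For each $n\in[p-1]$, draw $M$ independent pairs $(Z_n^m,\epsilon_{n+1}^m)$ of law $\nu\otimes\mu_\epsilon$, and set $\bar Z_n^m:=T_n(Z_n^m,\epsilon_{n+1}^m)$.

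Let $\cN_M$ be any nonempty class of real functions of $z$. In \cite{LT} it consists of the networks
\begin{equation}\label{eq:net}
z\longmapsto\alpha_0+\sum_{k=1}^{K_M}\alpha_k\,\sigma(\beta_k\cdot z+\gamma_k),
\end{equation}
with an arbitrary activation $\sigma$ and unconstrained weights. The algorithm sets $\hat V_p(\bx,\bi):=g(\bx)$ and computes, for $n=p-1,\dots,0$,
\begin{gather}
\hat U_n\in\operatorname*{argmin}_{\phi\in\cN_M}L_n(\phi),\qquad L_n(\phi):=\frac1M\sum_{m=1}^M\big|\phi(Z_n^m)-\hat V_{n+1}(\bar Z_n^m)\big|^2,\notag\\
\hat V_n(\bx,\bi):=\max_{\bj\in A(\bi)}\big[c_n(\bx,\bi,\bj)+\hat U_n(\bx,\bj)\big].\label{eq:max}
\end{gather}
The \emph{learned strategy} takes for $\bI_{n+1}$ a maximizer in \eqref{eq:max} at $(\bX_n,\bI_n)$. Its reward, computed on fresh noise with the training data held fixed, is denoted by $\hat J(z)$. Minimizers and maximizers may be selected in any measurable way.

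\subsection{The alternative algorithm}

The second algorithm uses $\tilde A(\bi)$ in \eqref{eq:max}. In both cases \eqref{eq:dpp} and \eqref{eq:max} maximize over the same set, whence
\begin{equation}\label{eq:lip}
|\hat V_n-V_n|(\bx,\bi)\le d_n(\bx):=\max_{\bj\in\{0,1\}^N}|\hat U_n-U_n|(\bx,\bj).
\end{equation}

\subsection{The convergence results}

The error norm of \cite{LT}, in which the training data are held fixed, and the approximation error are
\[
\|f\|_{2,\infty}:=\Big(\int\max_{\bi}|f(\bx,\bi)|^2\,\mu(d\bx)\Big)^{1/2},\qquad
a_M:=\max_{n\in[p-1]}\ \inf_{\phi\in\cN_M}\|\phi-U_n\|_{2,\infty}.
\]
The following is \cite[Assumption 3.2]{LT}. The constant $H$ is written $\|h\|_\infty$ there.

\begin{assumption}\label{ass:density}
There is $H<\infty$ such that, for all $n$ and $\bi\in\{0,1\}^N$ and for $\mu$-almost every $\bx$, the law of $\bx+F_n(\bx,\epsilon_{n+1})\bi$ has a density at most $H$ with respect to $\mu$.
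\end{assumption}

\begin{lemma}\label{lem:finite}
Under Assumption~\ref{ass:density}, the finite set $S:=\{\bx:\mu(\{\bx\})\ge1/H\}$ carries $\mu$ and is stable.
\end{lemma}

\begin{proof}
For $\bi=\mathbf 0$ the law in question is the Dirac mass at $\bx$. Hence $1\le H\mu(\{\bx\})$ for $\mu$-almost every $\bx$, that is, $\mu(S)=1$. Each point of $S$ has positive mass, so the assumption applies to it, and a transition from it leaves $S$ with probability at most $H\mu(S^c)=0$.
\end{proof}

In particular, Proposition~\ref{prop:dpp} applies. The next theorem, with for instance $\delta_M=M^{-1/3}$, gives both parts of \cite[Theorem 3.3]{LT}.

\begin{theorem}\label{thm:value}
Suppose that Assumption~\ref{ass:density} holds and that $\sqrt M\delta_M\to\infty$. For either algorithm,
\[
\|\hat V_0-V_0\|_{2,\infty}=\OP(\delta_M+a_M),
\]
with a constant that depends only on $p$, $H$ and $q$.
\end{theorem}

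\begin{proof}
Let $E:=S\times\{0,1\}^N$ and $|f|_E:=\max_E|f|$. By Lemma~\ref{lem:finite}, all $Z_n^m$ and $\bar Z_n^m$ lie in $E$ almost surely, each point of $E$ has $\nu$-mass at least $\rho:=q/H$, and
\begin{equation}\label{eq:norms}
\|f\|_{2,\infty}\le|f|_E\le\sqrt H\,\|f\|_{2,\infty}.
\end{equation}

\emph{Step 1: sampling.} Let $M_n(z)$ be the number of indices $m$ with $Z_n^m=z$, and let $\hat P_nf(z)$ be the average of $f(\bar Z_n^m)$ over these indices. Each of
\[
M_n(z)-M\nu(\{z\})\qquad\text{and}\qquad\sum_{m=1}^M\mathbf 1_{Z_n^m=z}\big(V_{n+1}(\bar Z_n^m)-U_n(z)\big)
\]
is a sum of $M$ bounded centered i.i.d.\ variables. By Chebyshev's inequality, their absolute values exceed $\rho M/2$ and $\rho M\delta_M/2$ with probabilities $O(1/M)$ and $O(1/(M\delta_M^2))$, respectively. There are finitely many pairs $(n,z)$, so with probability tending to one,
\begin{equation}\label{eq:event}
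M_n(z)\ge\rho M/2\quad\text{and}\quad|\hat P_nV_{n+1}(z)-U_n(z)|\le\delta_M\qquad\text{for all }n\in[p-1],\ z\in E.
\end{equation}
The rest of the proof is deterministic and takes place on this event.

\emph{Step 2: least squares.} Fix $n$ and put $y:=\hat P_n\hat V_{n+1}$, so that $y(z)$ is the mean of the regression targets at $z$. Grouping the samples by the value of $Z_n^m$ gives Pythagoras' identity
\[
L_n(\phi)=L_n(y)+\sum_{z\in E}\frac{M_n(z)}M\,|\phi(z)-y(z)|^2.
\]
The weights are at least $\rho/2$ and sum to one. With $\kappa:=\sqrt{2/\rho}$, the minimality of $\hat U_n$ therefore gives $|\hat U_n-y|_E\le\kappa|\phi-y|_E$ for every $\phi\in\cN_M$. By the triangle inequality and \eqref{eq:norms},
\[
|\hat U_n-U_n|_E\le\kappa\sqrt H\,a_M+(1+\kappa)\,|y-U_n|_E.
\]

\emph{Step 3: induction.} Let $e_n:=|\hat V_n-V_n|_E$. Since $\hat P_n$ is an average, $|y-\hat P_nV_{n+1}|_E\le e_{n+1}$. Together with \eqref{eq:lip} and \eqref{eq:event}, this yields
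\begin{equation}\label{eq:rec}
e_n\le|\hat U_n-U_n|_E\le\kappa\sqrt H\,a_M+(1+\kappa)(\delta_M+e_{n+1}).
\end{equation}
As $e_p=0$, we get $e_n\le C(\delta_M+a_M)$ for all $n$, with $C=C(p,H,q)$. The theorem follows from \eqref{eq:norms}.
\end{proof}

The same event gives \cite[Theorem 3.4]{LT}.

\begin{theorem}\label{thm:strategy}
Under the hypotheses of Theorem~\ref{thm:value}, either algorithm satisfies
\[
\|\hat J-V_0\|_{2,\infty}=\OP(\delta_M+a_M).
\]
\end{theorem}

\begin{proof}
Along the learned strategy, $\hat V_n(\bX_n,\bI_n)-c_n(\bX_n,\bI_n,\bI_{n+1})-\hat U_n(\bX_n,\bI_{n+1})=0$. Subtracting this from the $n$-th term of \eqref{eq:gap} and using \eqref{eq:lip}, we find
\begin{equation}\label{eq:greedy}
0\le V_0(z)-\hat J(z)\le2\sum_{n=0}^{p-1}\E[d_n(\bX_n)].
\end{equation}
For $z\in E$ the process $\bX$ stays in $S$, where $d_n\le|\hat U_n-U_n|_E$. Now apply \eqref{eq:rec}.
\end{proof}

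\begin{remark}[The rate is sharp]\label{rem:rate}
The theorems of \cite{LT} are stated for some sequence $\delta_M\to0$, but the same symbol is used earlier in that paper for $K_M/M$. Theorem~\ref{thm:value} allows this choice when $K_M/\sqrt M\to\infty$. Otherwise it can fail.

Take $N=p=1$, $c=0$, $F_0(x,e)=e-x$, $\mu_\epsilon=\mu$, $\mu_I$ uniform, $\sigma(t)=t_+$ and $K_M\ge3$. Let $\mu$ be uniform on $\{0,1\}$, so that $H=2$, and let $g(x)=x$. Piecewise linear interpolation in the variable $x+2i$ shows that the networks realize every function on the four points of $E$. Thus $a_M=0$ and, once all four points are sampled, $\hat V_0(0,1)$ is the mean of $M_0(0,1)\sim M/4$ fair bits, while $V_0(0,1)=1/2$. Hence $\sqrt M(\hat V_0-V_0)(0,1)$ is asymptotically standard normal, and a bound $\OP(\delta_M)$ forces $\sqrt M\delta_M\to\infty$.
\end{remark}

\begin{remark}[Finiteness is needed]\label{rem:finite}
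In the same example, take $g=0$ and any $\mu$ with infinite support. The running particle has transition density $1$, all targets vanish, and $a_M=0$. Three neurons produce a tent function of $x$ that peaks at an unsampled point of the support and vanishes on the sample. It minimizes $L_0$, and its height can be chosen so that $\|\hat V_0-V_0\|_{2,\infty}=1$. For unconstrained networks, the theorem would therefore be false if Assumption~\ref{ass:density} were imposed on running particles only. Taking $\mu$ discrete shows that $H$ cannot be allowed to depend on $\bx$ either.
\end{remark}

\section{Application to diffusion processes}\label{sec:diffusion}

By Lemma~\ref{lem:finite}, an Euler scheme with nondegenerate Gaussian increments never satisfies Assumption~\ref{ass:density}. By Remark~\ref{rem:finite}, a result for continuous $\mu$ has to restrict the networks as well as relax that assumption. The following conditions do both.

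\begin{assumption}\label{ass:diffuse}
{\rm(i)} The measure $\mu$ has a finite first moment. There is $H<\infty$ such that, for $\bX\sim\mu$ independent of $\epsilon_{n+1}$, the unconditional law of $\bX+F_n(\bX,\epsilon_{n+1})\bi$ is at most $H\mu$, for all $n$ and $\bi$.

{\rm(ii)} The rewards $c$ and $g$ are bounded, and the samples of different dates are independent.

{\rm(iii)} The members of $\cN_M$ are networks \eqref{eq:net} with a fixed Lipschitz activation, $1\le K_M\le M$ and weights in $[-M,M]$, whose output is truncated to $[-B_M,B_M]$ for some $B_M\ge1$.
\end{assumption}

Condition (i) holds for the Euler schemes of \cite[Section 4.1]{LT} if the coefficients are bounded, the individual volatilities are bounded away from zero, and $\mu(d\bx)=2^{-N}e^{-|\bx|_1}d\bx$. Indeed, the increment $u$ of the running coordinates then has a density at most $Ce^{-|u|^2/C}$, uniformly in $\bx$. The translate of $\mu$ by $u$ is at most $e^{|u|_1}\mu$, and $\int e^{|u|_1-|u|^2/C}du<\infty$.

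Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Steps 1 and 2 above are replaced by a standard estimate, proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:regression}
Under Assumption~\ref{ass:diffuse}, let $(Z^m,Y^m)_{m\le M}$ be i.i.d.\ with $Z^1\sim\nu$ and $|Y^1|\le B$, where $B\ge B_M$. Let $y(z):=\E[Y^1\mid Z^1=z]$, and let $\hat\phi$ minimize $\sum_m|\phi(Z^m)-Y^m|^2$ over $\cN_M$. With probability $1-o(1)$,
\[
\|\hat\phi-y\|_\nu\le2\inf_{\phi\in\cN_M}\|\phi-y\|_\nu+CB\sqrt{K_M\log M/M},
\]
where $C$ and the $o(1)$ term depend only on $N$, $\sigma$ and $\nu$.
\end{lemma}

\begin{proposition}\label{prop:diffuse}
Under Assumption~\ref{ass:diffuse}, for either algorithm, $\|\hat V_0-V_0\|_{2,\infty}$ and $\|\hat J-V_0\|_{2,\infty}$ are $\OP(\delta_M+a_M)$ with $\delta_M:=B_M\sqrt{K_M\log M/M}$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:dpp} applies with $S=\R^N$. Let $e_n:=\|\hat V_n-V_n\|_{2,\infty}$, and note that $\sqrt q\,\|f\|_{2,\infty}\le\|f\|_\nu\le\|f\|_{2,\infty}$. Conditionally on the samples of dates after $n$, apply Lemma~\ref{lem:regression} with $Y^m=\hat V_{n+1}(\bar Z_n^m)$ and $B=B_M+\sup|c|+\sup|g|$. Here $y=P_n\hat V_{n+1}$, so Jensen's inequality and (i) give $\|y-U_n\|_\nu\le\sqrt H e_{n+1}$. With probability tending to one, we thus have for all $n$
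\[
\sqrt q\,e_n\le\sqrt q\,\|\hat U_n-U_n\|_{2,\infty}\le2a_M+C\delta_M+3\sqrt H\,e_{n+1}.
\]
Since $e_p=0$, all $e_n$ and $\|\hat U_n-U_n\|_{2,\infty}$ are $\OP(\delta_M+a_M)$.

Now run the learned strategy from $\bX_0\sim\mu$ and $\bI_0=\bi$. Summing (i) over the $2^N$ possible decisions at each date shows that the law of $\bX_n$ is at most $(2^NH)^n\mu$. By \eqref{eq:greedy} and Jensen's inequality,
\[
\|(V_0-\hat J)(\cdot,\bi)\|_{L^2(\mu)}\le2\sum_{n=0}^{p-1}(2^NH)^{n/2}\,\|\hat U_n-U_n\|_{2,\infty}.
\]
Summing over $\bi$ completes the proof.
\end{proof}

\appendix
\section{Technical results}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:regression}]
We use the usual combination of a finite net and a Bernstein-type bound; compare \cite{GKKW,CJ}. For $|z|\le M$, the output of a network is a $CM^3$-Lipschitz function of its $(2N+2)K_M+1$ weights, in the maximum norm. Cutting the set of weights into cubes of side $1/(CM^4)$ gives a subset $\cG\subset\cN_M$ with $\log|\cG|\le CK_M\log M$, such that each $\phi\in\cN_M$ is within $1/M$ of some $\phi'\in\cG$ on $\{|z|\le M\}$. The first moment condition gives $\pi_M:=\nu(|z|>M)=o(1/M)$.

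For $\phi\in\cN_M$, put
\[
W^m:=|\phi(Z^m)-Y^m|^2-|y(Z^m)-Y^m|^2,\qquad R(\phi):=\frac1M\sum_mW^m,\qquad r(\phi):=\|\phi-y\|_\nu^2.
\]
Then $\E[W^m]=r(\phi)$, $|W^m|\le4B^2$ and $\E[(W^m)^2]\le16B^2r(\phi)$. Let $\lambda:=1/(32B^2)$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\E[e^{\pm\lambda(W^m-r(\phi))}]\le e^{\lambda r(\phi)/2}$. By Markov's inequality, the bound
\begin{equation}\label{eq:bern}
|R(\phi)-r(\phi)|\le r(\phi)/2+s
\end{equation}
fails with probability at most $2e^{-\lambda Ms}$. Choose $s:=\log(M|\cG|)/(\lambda M)$. With probability at least $1-2/M-M\pi_M$, the bound \eqref{eq:bern} holds on all of $\cG$ and every $|Z^m|\le M$.

On this event, replacing $\phi$ by $\phi'$ changes $R$ by at most $4B/M$ and $r$ by at most $4B/M+4B^2\pi_M$. So \eqref{eq:bern} holds on all of $\cN_M$ with $s$ replaced by $s':=CB^2K_M\log M/M$. For every $\phi\in\cN_M$ we obtain
\[
r(\hat\phi)/2-s'\le R(\hat\phi)\le R(\phi)\le3r(\phi)/2+s'.
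\]
Hence $r(\hat\phi)\le3r(\phi)+4s'$, and it remains to take square roots.
\end{proof}

\end{document}
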